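# Chance-Constrained Metric Learning by Iterative Projections Can Take Doubly Exponentially Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gürbüz, Can and Alatan learn a metric by repeatedly projecting its parameters onto the constraints of a few fresh anchor samples, on the premise that the anchors of successive rounds add up. We study this premise in the worst case, for exact projections and data that admit zero loss. Let $d\ge2$ be the number of parameters and $b$ the number of random anchors per class and round. For every horizon $T$ and every margin below half the distance threshold, we construct an instance for a linear embedding on which, with probability at least $3/4$, a fraction at least $T^{-2^{2-d}}/(512d^2b^2)$ of the pairs is still violated after $T$ rounds. Violation probability $\varepsilon$ can therefore require order $\varepsilon^{-2^{d-2}}$ rounds. For $b\ge d$, we show that this exponent is exact when the constraint sets are affine slices of a convex domain. For $b\ge d$ and arbitrary convex constraint sets, $\varepsilon^{-2^{O(d\log d)}}$ rounds suffice as $\varepsilon\to0$, whatever the distribution, conditioning and starting point. In that setting, returning the best iterate lowers the worst-case count to $\varepsilon^{-d/2+o(1)}$, and no further.

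## 1. Introduction

Deep metric learning (DML) seeks an embedding in which a distance threshold separates same-class pairs from different-class pairs. Gürbüz, Can and Alatan [1] express this goal as a chance constraint: a random pair should fall on the wrong side of the threshold with probability at most $\varepsilon$. They relax it to constraints attached to *anchor* samples, and their generalization bounds improve as the anchors cover the data more finely.

Only a few anchors per class fit in memory. Their chance constrained programming (CCP) method therefore works in rounds. Each round draws new anchors, projects the parameters onto the corresponding constraint set, and discards the old anchors. The intention is that the parameters remember the old anchors, so that $T$ rounds with $b$ anchors per class act like one round with $bT$. This leads to the question: *"How many anchors are $T$ rounds worth?"*

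We show that they can be worth only about $b\,T^{2^{1-d}}$ anchors, even for a linear embedding with $d$ parameters and perfectly separable data. The cause is that a rare anchor can undo the work of all more frequent ones. Repairing the damage requires those frequent anchors to appear together, and the waiting time squares with each added parameter.

We also show that, for convex constraints and $b\ge d$, the slowdown is never worse than doubly exponential. The table gives the dependence on $T$ of the worst-case pair violation probability, for fixed $b\ge d\ge2$, fixed confidence, and a margin below half the threshold. "Flat" means that the constraint sets are affine slices of a convex domain.

| Output | Lower bound | Upper bound |
|---|---|---|
| One projection, all anchors kept | | $T^{-2}$ (convex, from [4]) |
| Best CCP iterate | $T^{-2/d}$ | $T^{-2/d}\log^2T$ (convex) |
| Last CCP iterate | $T^{-2^{2-d}}$ | $T^{-2^{2-d}}$ (flat), $\ T^{-2^{-O(d\log d)}}$ (convex) |

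## 2. Related Work

Our contributions are $i)$ a doubly exponential lower bound on the number of CCP rounds, $ii)$ a matching upper bound for flat constraints, and $iii)$ a last-iterate rate for all convex constraints whose exponent depends only on the dimension. The upper bounds assume $b\ge d$.

**DML as set intersection.** Projections onto sample-defined constraint sets are used for DML in [2] and [1]. The analysis in [1] adapts the core-set argument of [3] and concerns parameters fitted to all anchors at once. It gives no rate for the iteration, which is our subject.

**Sampled chance constraints.** A convex program in $\mathbb R^d$ solved with $N$ random constraints violates a new one with probability $O(d/N)$ [4], and the sharp tail bound is known [5]. Applied to the last CCP round, these results give a bound that does not improve with $T$. We use their counting argument for a single round and study how rounds interact.

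**Random projections.** Linear convergence is known under regularity conditions [6, 7], including for regularized continual classification [8]. Recent work removes the regularity constant and bounds the last iterate's squared residual, or its squared distance to a fresh set [9, 10, 11]. Those bounds scale with the squared initial distance to a solution. They control a violation *probability* only through the ratio of that distance to a margin. Renegar and Zhou [12] do measure the probability of violating a constraint beyond a tolerance, for a subgradient method, and their bounds involve a similar ratio. We know of no earlier last-iterate bound on violation probability that decays with $T$ and is free of such quantities, and of no doubly exponential lower bound.

**Self-approaching sequences.** Conroy et al. [13] prove that a sequence in $\mathbb R^d$ which keeps moving closer to all of its earlier points has length $O(d)$. Their motivation is navigable graphs. We apply this fact to iterates sampled at widely separated time scales.

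## 3. Notation and Problem Definition

Samples $z=(x,y)$ follow a distribution $p_{\mathcal Z}$ with finitely many classes. It may be a population or an empirical distribution. The embedding $f(x;\theta)$ is continuous in $\theta$, which ranges over a closed convex set $\Theta\subseteq\mathbb R^d$. We write $[n]=\{1,\dots,n\}$ and assume that all random objects are measurable.

Put $y_{zz'}=1$ if the labels of $z$ and $z'$ agree, and $y_{zz'}=-1$ otherwise. For a threshold $\beta$ and a margin $0<\alpha\le\beta$, the loss and the violation probability of [1] are

$$\ell(z,z';\theta)=\big(y_{zz'}(\|f(x;\theta)-f(x';\theta)\|-\beta)+\alpha\big)_+,\qquad V(\theta)=\Pr_{z,z'}\big[\ell(z,z';\theta)\ge\alpha\big],$$

where $z,z'\sim p_{\mathcal Z}$ are independent. CCP enforces an anchor's chance constraint through the expected loss of that anchor. We consider the sets on which this loss vanishes:

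$$\mathcal C_z=\{\theta\in\Theta:\ \mathbb E_{z'}\ell(z,z';\theta)=0\},\qquad \mathcal C_S=\bigcap_{z\in S}\mathcal C_z .$$

They are closed by Fatou's lemma. All our instances are *realizable*: some $\theta^*$ belongs to almost every $\mathcal C_z$.

In round $t$, a fresh *pool* of $b$ independent samples is drawn from each class. A selection rule picks a subset $S_t$ of the pool that meets every class, and

$$\theta_t\in\arg\min_{\theta\in\mathcal C_{S_t}}\|\theta-\theta_{t-1}\|. \tag{3.1}$$

This is the projection step of [1, Eq. (4.9)] for zero-loss sets. With *random anchors*, $S_t$ is the whole pool. More generally, call a rule *alert* if, in every class whose pool contains a sample $z$ with $\theta_{t-1}\notin\mathcal C_z$, it picks such a sample. Random anchors are alert, and so is picking the sample of largest expected loss in each class. Rules may be randomized and may depend on the past.

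An instance is *convex* if almost every $\mathcal C_z$ is convex. Learning a positive semidefinite Mahalanobis matrix is an example. An instance is *flat* if almost every $\mathcal C_z$ is the intersection of $\Theta$ with an affine subspace. Flat instances are convex.

Let $D$ be the constraint set of a whole fresh pool, and let

$$W(\theta)=\Pr[\theta\notin D].$$

We state the upper bounds for $W$. They transfer to $V$ as follows.

**Lemma 3.1.** *If $\theta\in\Theta$ and $W(\theta)\le1/2$, then $V(\theta)\le(2W(\theta)/b)^2$.*

## 4. Round Complexity

We first construct the slow instances. We then bound the number of rounds for convex instances, and finally obtain the exact exponent for flat ones. All proofs are in the appendix.

### 4.1. A Lower Bound for Iterative Projections

**Theorem 4.1.** *Let $d\ge2$, $b\ge1$, $T\ge1$, $0<\alpha<\beta/2$, and $f(x;\theta)=\langle\theta,x\rangle$ on $\mathbb R^d$. Each of the following holds for some starting point and some realizable distribution with $d$ equally likely classes of three points each.*

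*(i) For every alert rule and every $t\le T$, with probability at least $3/4$,*
$$V(\theta_t)\ge\frac{T^{-2^{2-d}}}{512\,d^2b^2}.$$

*(ii) For every rule, with probability at least $3/4$,*
$$\min_{t\le T}V(\theta_t)\ge\frac{T^{-2/d}}{8\,d^2b^2}.$$

*Both statements hold with $\Theta=\mathbb R^d$, and also with $\Theta$ a simplex on which the instance is flat.*

With ten parameters, halving the bound in (i) takes $2^{256}$ times as many rounds. Part (ii) limits what can be gained by keeping the iterate with the best validation score.

In the construction, each class has a center and two outliers. A projection that pulls one pair of outliers together pushes another pair apart. The violation thus behaves like a token. When the anchors catch it, it moves to the first class that has no outlier among them.

Suppose that a pool contains an outlier of class $j$ with probability $q_j$. The token enters class $j$ at rate at most $q_1\cdots q_{j-1}$ and leaves at rate $q_j$. Taking $q_j$ somewhat larger than $q_1\cdots q_{j-1}$ keeps it in class 1 most of the time. It disappears at rate at most $q_1\cdots q_d$, which is roughly $q_1^{2^{d-1}}$.

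In part (i), every $q_j$ is at least $T^{-1/2}/16$. With random anchors, all $3d$ points have therefore served as anchors after $O(\sqrt T\log d)$ rounds in expectation. From then on the anchors seen so far have covering radius zero, yet the lower bound persists until round $T$.

The condition on the margin is essentially necessary. If $\alpha>\beta/2$, one zero-loss anchor per class forces $V=0$ by the triangle inequality. The margins used in [1] for this loss on Cars196, In-shop and SOP satisfy $\alpha<\beta/2$.

The method of [1] also uses greedy $K$-Center selection, trainable proxies, and the penalized step

$$\theta_t\in\arg\min_\theta\ \frac\lambda2\|\theta-\theta_{t-1}\|^2+\frac1{|S_t|}\sum_{z\in S_t}\mathbb E_{z'}\ell(z,z';\theta),\qquad\lambda>0. \tag{4.1}$$

None of these removes the lower bounds when the steps are solved exactly.

**Proposition 4.2.** *On the instances of Theorem 4.1:*

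*(a) Greedy $K$-Center selection [1, Algorithm 2] is alert, when the proxies it compares against are the current embeddings of the previous anchors, initially the class centers.*

*(b) For every $\lambda>0$, after rescaling the instance, (4.1) and (3.1) have the same iterates.*

*(c) If the anchor embeddings in (4.1) are replaced by free proxies and each step is solved to global optimality, then $\theta_t=\theta_0$ for all $t$, and the bounds of Theorem 4.1 hold with probability one.*

### 4.2. A Rate for Convex Constraints

From now on the anchors are random. A pool splits into $b$ independent sets with one sample per class. Hence $D_t=\mathcal C_{S_t}$ is the intersection of $b$ i.i.d. closed sets with a common point. The bounds on $W$ below use only this structure and convexity, so they apply to random block projections in general. We write $\Pi_D$ for the projection onto $D$.

The first ingredient is a form of the scenario argument of [4, 5].

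**Lemma 4.3.** *Consider a convex instance with $b\ge d$, and fix $\theta\in\mathbb R^d$. For every integer $n\ge1$ and every $w>0$,*
$$\Pr[W(\Pi_D\theta)\le w]\ge(en)^{-d}-e^{-w(n-1)}.$$
*If $w\le1/(16d^2)$, this probability is at least $w^{3d}$. Moreover, $\mathbb E\,W(\Pi_{D_1\cap\dots\cap D_T}\theta)\le d/(T+1)$.*

The last statement and Lemma 3.1 give the first row of the table. The other statements say that every round has some chance of reaching a good point. That does not yet control the last iterate, since good points can be lost. We limit such losses with the following fact.

**Lemma 4.4.** *Let $y_0,\dots,y_J\in\mathbb R^d$ satisfy $y_j\ne y_{j-1}$ for all $j\in[J]$, and*
$$\|y_{i-1}-y_j\|\le\|y_i-y_j\|\qquad(1\le i<j\le J). \tag{4.2}$$
*Then $J\le1072\,d$.*

Read backwards, this is a self-approaching sequence, and the linear bound is due to Conroy et al. [13, Theorem 1]. We include a proof of the form we need, which allows ties. Like theirs, it shows that successive differences are nearly orthogonal on average.

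**Theorem 4.5.** *Consider a convex instance with random anchors, $b\ge d$, and any starting point. Put $\eta_d=(3d+3)^{-1073d}$.*

*(i) If $w=T^{-\eta_d}\le1/(16d^2)$, then $W(\theta_T)\le w$ with probability at least $1-4w$.*

*(ii) For $\gamma\in(0,1)$ and $T\ge2$, with probability at least $1-\gamma$,*
$$\min_{t\le T}W(\theta_t)=O_{d,\gamma}(T^{-1/d}\log T).$$

For (i), we look back from round $T$ over longer and longer windows and find better and better iterates. Each is so good that all sets in the more recent windows contain it, so those projections cannot move away from it. By Lemma 4.4, two consecutive points of this sequence coincide, which forces $\theta_T$ to be one of the good iterates.

### 4.3. The Exact Exponent for Flat Constraints

**Theorem 4.6.** *Consider a flat instance with random anchors, $b\ge d$, and any starting point. For $T\ge1$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
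$$W(\theta_T)\le\frac{9(2e)^d}{\gamma^2}\,T^{-2^{1-d}}.$$

For a class of instances, let $N(\varepsilon)$ be the least $T\ge1$ such that, with random anchors, $\Pr[V(\theta_t)\le\varepsilon]\ge1/2$ for all instances, all starting points and all $t\ge T$.

**Corollary 4.7.** *Let $b\ge d\ge2$ and $0<\alpha<\beta/2$, and let $b^2\varepsilon$ be sufficiently small in terms of $d$. Then*
$$N_{\rm flat}(\varepsilon)=\Theta_d\big((b^2\varepsilon)^{-2^{d-2}}\big),\qquad N_{\rm flat}(\varepsilon)\le N_{\rm convex}(\varepsilon)\le(b^2\varepsilon)^{-2^{O(d\log d)}}.$$
*If the best iterate is returned instead, the count is $(b^2\varepsilon)^{-d/2+o(1)}$ for both classes, as $b^2\varepsilon\to0$ with $d$ fixed.*

Keeping all anchors needs only $O(d\,(b^2\varepsilon)^{-1/2})$ pools on convex instances.

### 4.4. Scope of the Results

**Dependence on the horizon.** The instances of Theorem 4.1 depend on $T$. For fixed $d,\alpha,\beta$, their ratio $\max\|x\|\cdot\|\theta_0-\theta^*\|/\alpha$ is $O(T^{d/2})$. There is no conflict with the faster rates in Section 2, whose constants grow with this ratio. Our bounds limit worst-case guarantees and make no prediction about benchmark performance.

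**Assumptions of the upper bounds.** Convexity and $b\ge d$ do not hold for typical deep networks. For general i.i.d. convex sets, $b\ge d$ cannot be dropped. With the simplex of Appendix A.2, let each set be one of the faces $\{r_i=0\}$, $i\in[d]$, chosen uniformly. If $b<d$, the token never disappears, so $W(\theta_t)\ge1/d$ for all $t$.

## 5. Conclusion

In the worst case, the anchors of successive CCP rounds add up extremely slowly. For flat instances with $b\ge d$, the effective number of anchors grows as $T^{2^{1-d}}$ for the last iterate and as $T^{1/d+o(1)}$ for the best iterate. It grows at least linearly when the constraints are kept. For general convex instances with $b\ge d$, the last-iterate exponent lies between $2^{-O(d\log d)}$ and $2^{1-d}$. We leave open whether it equals $2^{1-d}$.

## A. Appendix

### A.1. Proof for Lemma 3.1

Let $\mathcal B=\{z:\theta\notin\mathcal C_z\}$. A violated pair has positive loss, and a sample outside $\mathcal B$ has zero loss with almost every partner. By symmetry, almost every violated pair has both members in $\mathcal B$. Hence $V(\theta)\le u^2$, where $u$ is the largest class-conditional probability of $\mathcal B$.

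If $\theta\in D$, the pool avoids $\mathcal B$. For $W=W(\theta)\le1/2$ this gives
$$e^{-bu}\ge(1-u)^b\ge1-W\ge e^{-2W},$$
so $u\le2W/b$. ∎

### A.2. Proof for Theorem 4.1

**Coordinates.** Put $\rho=\beta-\alpha$, so that $\rho>\alpha$ and $3\rho>\beta+\alpha$. Let
$$\tau=\frac{1-\alpha/\rho}{T}\in(0,1),\qquad\mu_i=\tau^{i-1}\quad(i\in[d+1]).$$
Define the positive definite matrix $Q=\operatorname{diag}(\mu_1^{-1},\dots,\mu_d^{-1})+\mu_{d+1}^{-1}\mathbf 1\mathbf 1^\top$, and let $u_i$ be the $i$-th column of $\rho Q^{-1/2}$. We describe $\theta\in\mathbb R^d$ by
$$r_i=\frac{\langle\theta,u_i\rangle}{\rho}-1\quad(i\in[d]),\qquad r_{d+1}=1-\sum_{i\le d}r_i.$$
This is an affine bijection onto $\{r\in\mathbb R^{d+1}:\sum_ir_i=1\}$. By the choice of $Q$,
$$\|\theta-\theta'\|^2=\sum_{i=1}^{d+1}\frac{(r_i-r_i')^2}{\mu_i}.$$
Let $\Delta$ be the simplex $\{r\ge0\}$. Let $\theta_0$ be its vertex with $r_1=1$, and $\theta^*$ its vertex with $r_{d+1}=1$. The argument below applies both to $\Theta=\mathbb R^d$ and to $\Theta=\Delta$.

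**Data.** Class $i\in[d]$ has probability $1/d$. It consists of the center $5iu_1$ and the two outliers $5iu_1\pm u_i/2$. Each outlier has conditional probability $\pi_i/2$. Here $\pi_i$ is defined by $1-(1-\pi_i)^b=q_i$, with $q_i\in(0,1)$ chosen below. Note that $\pi_i\ge q_i/b$.

For $\theta\in\Delta$ we have $\langle\theta,u_i\rangle\in[\rho,2\rho]$ for all $i$. In the embedding, therefore:

- Each outlier is within $\rho$ of its center, so that pair has zero loss.
- Points of different classes are at least $5\rho-2\rho>\beta+\alpha$ apart, so they have zero loss.
- The two outliers of class $i$ are $\rho(1+r_i)$ apart, so they have loss $\rho r_i$.

Thus $\mathcal C_z\cap\Delta$ equals $\Delta$ for a center, and $\Delta\cap\{r_i=0\}$ for an outlier of class $i$. The instance is realized by $\theta^*$, and it is flat when $\Theta=\Delta$. Moreover, for $\theta\in\Delta$ and $i\in[d]$,
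$$r_i\ge\frac\alpha\rho\quad\Longrightarrow\quad V(\theta)\ge2\Big(\frac{\pi_i}{2d}\Big)^2\ge\frac{q_i^2}{2d^2b^2}. \tag{A.1}$$

**One projection.** Let $\theta\in\Delta$. Let $B\subseteq[d]$ be the set of classes with an outlier among the anchors $S$, and let $\bar B=[d+1]\setminus B$. Define $\theta^+$ by
$$r_i^+=0\ \ (i\in B),\qquad r_j^+=r_j+\nu\mu_j\ \ (j\in\bar B),\qquad \nu=\frac{\sum_{i\in B}r_i}{\sum_{j\in\bar B}\mu_j}. \tag{A.2}$$
Then $\theta^+\in\Delta\cap\mathcal C_S$. Since coordinates sum to one, every $\theta'\in\mathbb R^d$ satisfies
$$\langle\theta-\theta^+,\theta'-\theta^+\rangle=\sum_{i\in B}\frac{r_ir_i'}{\mu_i}-\nu\sum_{j\in\bar B}(r_j'-r_j^+)=\sum_{i\in B}\Big(\frac{r_i}{\mu_i}+\nu\Big)r_i'. \tag{A.3}$$
If $\theta'\in\mathcal C_S$ and $i\in B$, the two outliers of class $i$ have zero loss under $\theta'$, so $r_i'\le0$. Then (A.3) is nonpositive, and
$$\|\theta'-\theta\|^2\ge\|\theta^+-\theta\|^2+\|\theta'-\theta^+\|^2.$$
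Hence $\theta^+$ is the unique nearest point of $\mathcal C_S$, whether or not that set is convex. In particular, all iterates stay in $\Delta$.

**The token.** Let $B_t$ be the set $B$ of round $t$. Put $X_0=1$ and
$$X_t=\begin{cases}X_{t-1}&\text{if }X_{t-1}\notin B_t,\\ \min\bar B_t&\text{if }X_{t-1}\in B_t.\end{cases}$$
The state $d+1$ is absorbing.

We claim that $r_{X_t}(\theta_t)\ge(1-\tau)^t$. If the token stays, its coordinate does not decrease, by (A.2). If it moves to $j=\min\bar B_t$, coordinate $j$ receives at least a fraction $\mu_j/\sum_{l\ge j}\mu_l\ge1-\tau$ of the token's old coordinate. The claim follows by induction.

For $t\le T$ we have $(1-\tau)^t\ge1-T\tau=\alpha/\rho$. By (A.1),
$$t\le T\ \text{ and }\ X_t=i\le d\quad\Longrightarrow\quad V(\theta_t)\ge\frac{q_i^2}{2d^2b^2}. \tag{A.4}$$

**Where the token is.** Let $A_t\supseteq B_t$ be the set of classes whose *pool* contains an outlier. The events $\{i\in A_t\}$ have probabilities $q_i$ and are independent of each other and of the past. Put $s_j=q_1\cdots q_j$.

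A move to $j$ requires $[j-1]\subseteq A_t$, which has probability $s_{j-1}$. For every rule, therefore,
$$\Pr[X_t=d+1]\le ts_d. \tag{A.5}$$

Suppose that the rule is alert and $X_{t-1}=j\le d$. Since $r_j(\theta_{t-1})>0$, the samples of class $j$ whose constraints fail are exactly its outliers. So $j\in A_t$ implies $j\in B_t$, and the token leaves. For $2\le j\le d$ we obtain
$$\Pr[X_t=j]\le(1-q_j)\Pr[X_{t-1}=j]+s_{j-1}.$$
Since $X_0=1$, induction gives
$$\Pr[X_t=j]\le s_{j-1}/q_j. \tag{A.6}$$

**Part (i).** Let $\sigma=T^{-2^{1-d}}$, and choose
$$q_1=\frac\sigma{16},\qquad q_j=\frac12\sigma^{2^{j-2}}\quad(2\le j\le d).$$
Then $s_j=2^{-j-3}\sigma^{2^{j-1}}$, so $s_{j-1}/q_j=2^{-j-1}$ and $Ts_d=2^{-d-3}$. By (A.5) and (A.6), for $t\le T$,
$$\Pr[X_t\ne1]\le\sum_{j=2}^d2^{-j-1}+2^{-d-3}<\frac14.$$
When $X_t=1$, (A.4) gives $V(\theta_t)\ge\sigma^2/(512d^2b^2)$.

**Part (ii).** Choose $q_j=(4T)^{-1/d}$ for all $j$. By (A.5), with probability at least $3/4$ the token is not absorbed by round $T$. On that event, (A.4) gives
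$$V(\theta_t)\ge\frac{(4T)^{-2/d}}{2d^2b^2}\ge\frac{T^{-2/d}}{8d^2b^2}\qquad\text{for all }t\le T.\ ∎$$

### A.3. Proof for Proposition 4.2

(a) Suppose that the pool of class $i$ contains a sample whose constraint fails at $\theta_{t-1}$. That sample is an outlier, and $r_i(\theta_{t-1})>0$. By (A.2), no outlier of class $i$ was an anchor in round $t-1$. All proxies of that class therefore sit at its center, as they also do when $t=1$. The first greedy choice is a pool point farthest from these proxies, which is an outlier.

(b) Multiplying the inputs by $\Lambda$ and dividing the parameters by $\Lambda$ amounts to replacing $\lambda$ by $\lambda/\Lambda^2$. We may thus assume that $\lambda$ is as small as we wish.

Use the notation of (A.2), with $\theta=\theta_{t-1}\in\Delta$. The coefficients in (A.3) lie in $[0,2\tau^{-d}]$. Hence every $\theta'$ satisfies
$$\tfrac12\|\theta'-\theta\|^2\ge\tfrac12\|\theta^+-\theta\|^2+\tfrac12\|\theta'-\theta^+\|^2-2\tau^{-d}\sum_{i\in B}(r_i')_+.$$
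The loss term of (4.1) vanishes at $\theta^+$. Since $|S_t|\le bd$, its value at $\theta'$ is at least
$$\frac{\rho\min_i\pi_i}{2bd^2}\sum_{i\in B}(r_i')_+.$$
If $\lambda\le\rho\tau^d\min_i\pi_i/(4bd^2)$, it follows that $\theta^+$ is the unique minimizer.

(c) At $\theta=\theta_0$, with all proxies at their embedded class centers, the objective is zero. Every global minimizer therefore has $\theta=\theta_0$, and the same holds in each later round. Now apply (A.1) with $r_1=1$. ∎

### A.4. Proof for Lemma 4.3

Take $n$ independent rounds, comprising $nb$ i.i.d. convex sets, and let $y$ be the projection of $\theta$ onto their intersection. We first find a set $I$ of $d$ indices such that every subfamily containing $I$ also gives the projection $y$.

If $y=\theta$, any $I$ will do. Otherwise, the $nb$ sets and the open ball of radius $\|\theta-y\|$ around $\theta$ have empty intersection. By Helly's theorem, so do some $d+1$ of them. The ball is among these, because the other sets share $\theta^*$. Let $I$ index the remaining $d$. The intersection of any subfamily containing $I$ misses the ball and contains $y$, as required.

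A uniformly random $b$-subset of $[nb]$ contains a given $d$-subset with probability
$$\binom bd\Big/\binom{nb}d\ge\frac{(b/d)^d}{(enb/d)^d}=(en)^{-d}. \tag{A.7}$$
By exchangeability,
$$(en)^{-d}\le\Pr[\Pi_{D_1}\theta\in D_2\cap\dots\cap D_n]=\mathbb E\big(1-W(\Pi_D\theta)\big)^{n-1}\le\Pr[W(\Pi_D\theta)\le w]+e^{-w(n-1)}.$$
This is the first claim.

For the second, let $x=1/w\ge16d^2$ and $n=\lfloor x^2\rfloor$. Using $d\le\sqrt x/4$ and $\ln x\le\sqrt x$,
$$\frac2x+\ln2+d(1+2\ln x)\le1+\frac{\sqrt x}4+\frac x2\le x.$$
Therefore $e^{-w(n-1)}\le e^{2/x-x}\le\frac12(w^2/e)^d$. Also $(en)^{-d}\ge(w^2/e)^d$. The probability is thus at least $\frac12(w^2/e)^d\ge w^{3d}$.

For the last claim, take $n=T+1$. At most $d$ rounds contain an index of $I$. Deleting any other round leaves the projection equal to $y$, which satisfies the deleted round. Exchangeability gives the bound $d/(T+1)$. ∎

### A.5. Proof for Lemma 4.4

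Put $\delta_j=y_j-y_{j-1}$, $v_j=y_j-y_0$ and $R_j=\max_{i\le j}\|\delta_i\|>0$. By (4.2), all of $y_0,\dots,y_j$ lie within $\|\delta_j\|$ of $y_j$. Hence
$$\|v_j\|\le\|\delta_j\|\le R_j\le2\|\delta_j\|.$$
For $1\le i<j$, let $M_{ij}=\|y_i-y_j\|^2-\|y_{i-1}-y_j\|^2\ge0$. We first show that
$$\sum_{i<j}\frac{M_{ij}^2}{R_i^2}\le64R_j^2. \tag{A.8}$$

Fix $j$ and rescale so that $R_j=1$. For integers $a\ge0$, let $I_a=\{1\le i<j:2^{-a-1}<R_i\le2^{-a}\}$, and consider only nonempty groups. Let $i_a=\max I_a$ and $g_a=2^av_{i_a}$, so that $\|g_a\|\le1$.

If $a<c$, then $i_c<i_a$, and (4.2) gives $\|v_{i_a}\|\le\|v_{i_a}-v_{i_c}\|$. Thus $2\langle v_{i_a},v_{i_c}\rangle\le4^{-c}$, that is, $\langle g_a,g_c\rangle\le2^{a-c-1}$.

Put $h_a=(-\langle g_a,v_j\rangle)_+$ and $H=\sum_ah_a^2$. Since $\|v_j\|\le1$, Cauchy–Schwarz gives
$$H^2=\Big\langle\sum_ah_ag_a,v_j\Big\rangle^2\le\Big\|\sum_ah_ag_a\Big\|^2\le H+\sum_{a<c}2^{a-c}h_ah_c\le2H.$$
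So $H\le2$. By telescoping,
$$\sum_{i\in I_a}M_{ij}\le\sum_{i\le i_a}M_{ij}=\|v_{i_a}\|^2-2\langle v_{i_a},v_j\rangle\le2^{-a}(2^{-a}+2h_a).$$
The left side of (A.8) is therefore at most
$$4\sum_a(2^{-a}+2h_a)^2\le4\big(\sqrt{4/3}+2\sqrt2\big)^2<64,$$
which proves (A.8).

Let $G$ be the $J\times J$ Gram matrix of the vectors $\delta_j/R_j$. Its rank is at most $d$, its entries have absolute value at most 1, and its trace is at least $J/4$.

For $i\le j-2$ we have $2\langle\delta_i,\delta_j\rangle=M_{i,j-1}-M_{ij}$. Both terms are nonnegative, so $4\langle\delta_i,\delta_j\rangle^2\le M_{i,j-1}^2+M_{ij}^2$. By (A.8), $\sum_{i\le j-2}G_{ij}^2\le32$ for each $j$. Hence $\|G\|_F^2\le J+2\cdot33J=67J$, and
$$(J/4)^2\le(\operatorname{tr}G)^2\le d\,\|G\|_F^2\le67dJ.\ ∎$$

### A.6. Proof for Theorem 4.5

(i) Let $J=1073d$ and $n_0=0$. For $j\in[J]$, put
$$w_j=w^{(3d+3)^{j-1}},\qquad n_j=\lfloor w_j^{-3d-2}\rfloor.$$
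Then $n_J\le w^{-(3d+3)^J}=T$. For $j\ge2$ we have $n_{j-1}w_j\le w_{j-1}$. Since $w_j\le1/16$, for every $j$,
$$n_j-n_{j-1}\ge w_j^{-3d-2}-1-w_j^{-1}\ge w_j^{-3d-1}.$$

Let $t_j$ be the first round in the window $(T-n_j,\,T-n_{j-1}]$ with $W(\theta_{t_j})\le w_j$, and put $y_j=\theta_{t_j}$. We exclude two kinds of failure.

- *The round $t_j$ does not exist.* By Lemma 4.3, each round succeeds with conditional probability at least $w_j^{3d}$ given the past. So this has probability at most $e^{-1/w_j}\le w_j$.
- *The point $y_j$ lies outside some $D_t$ with $T-n_{j-1}<t\le T$.* These sets are independent of $y_j$. So this has probability at most $n_{j-1}w_j$, which is zero for $j=1$ and at most $w_{j-1}$ otherwise.

The total probability of failure is at most $2\sum_jw_j\le4w$. Assume that no failure occurs, and put $t_0=T$ and $y_0=\theta_T$.

For $1\le i<j$ we have $T-n_{j-1}<t_i\le t_{i-1}\le T$. All projections that lead from $y_i$ to $y_{i-1}$ are therefore onto convex sets containing $y_j$. Such projections do not increase the distance to $y_j$, so (4.2) holds.

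Since $J>1072d$, Lemma 4.4 gives some $j\in[J]$ with $y_j=y_{j-1}$. By (4.2),
$$\|y_0-y_j\|\le\|y_{j-1}-y_j\|=0.$$
Thus $\theta_T=y_j$ and $W(\theta_T)\le w_j\le w$.

(ii) Let $n=\lfloor(\gamma T/2)^{1/d}/e\rfloor$. If $n<2$, then $T$ is bounded in terms of $d$ and $\gamma$, and the claim is trivial. Otherwise put $w=\ln T/(n-1)$. By Lemma 4.3, each round achieves $W\le w$ with conditional probability at least
$$\frac2{\gamma T}-\frac1T\ge\frac1{\gamma T}.$$
All $T$ rounds fail with probability at most $e^{-1/\gamma}\le\gamma$. ∎

### A.7. Proof for Theorem 4.6

Write $D_t=\Theta\cap L_t$, where $L_t$ is the intersection of $b$ i.i.d. affine subspaces through $\theta^*$. Let $L,L'$ be independent copies of $L_t$, and put $p_j=\Pr[\operatorname{codim}L\ge j]$. Note that $p_{d+1}=0$.

At most $d$ of the $2b$ subspaces defining $L\cap L'$ already have that intersection, as one sees by adding a subspace only when it lowers the dimension. By exchangeability and (A.7) with $n=2$,
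$$\Pr[\operatorname{codim}(L\cap L')\ge j]\le(2e)^dp_j. \tag{A.9}$$

Let $c=\gamma^2/(9(2e)^d)$ and $w=T^{-2^{1-d}}/c$. We may assume $w<1$. Define the decreasing sequence $\xi_1=w$, $\xi_{j+1}=c\,\xi_j^2$. Then $\xi_d=1/(cT)$.

If $p_1<w$, then $W(\theta_T)\le p_1<w$ and we are done. Otherwise let $j\le d$ be the largest index with $p_j\ge\xi_j$, so that $p_{j+1}<c\,\xi_j^2$. By (A.9),
$$\Pr[L\not\subseteq L'\mid\operatorname{codim}L\ge j]\le\frac{(2e)^dp_{j+1}}{p_j}\le\frac{\gamma^2\xi_j}9. \tag{A.10}$$

Let $n=\lceil3/(\gamma\xi_j)\rceil$. Since $\xi_j\ge\xi_d$, we have $n\le T$. Let $t$ be the first of the last $n$ rounds with $\operatorname{codim}L_t\ge j$. It fails to exist with probability at most $e^{-np_j}\le e^{-3/\gamma}\le\gamma/3$.

Given $t$, the subspace $L_t$ has the conditional law in (A.10), and the later rounds are independent of it. This has two consequences.

- Some later subspace up to round $T$ fails to contain $L_t$ with probability at most $(n-1)\gamma^2\xi_j/9\le\gamma/3$. If none does, then $\theta_T=\theta_t$.
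- Since $\theta_t\in\Theta\cap L_t$, the conditional mean of $W(\theta_t)$ is at most $\gamma^2w/9$. By Markov's inequality, $W(\theta_t)>w$ has probability at most $\gamma/3$.

Outside these three events, $W(\theta_T)\le w$. ∎

### A.8. Proof for Corollary 4.7

If $T<(512d^2b^2\varepsilon)^{-2^{d-2}}$, Theorem 4.1(i) gives a flat instance with $\Pr[V(\theta_T)>\varepsilon]\ge3/4$. This proves the lower bound on $N_{\rm flat}$. Since flat instances are convex, $N_{\rm flat}\le N_{\rm convex}$.

For the upper bounds, Lemma 3.1 shows that $W\le b\sqrt\varepsilon/2$ suffices. Apply Theorem 4.6 with $\gamma=1/2$ in the flat case, and Theorem 4.5(i) in the convex case.

The statement about the best iterate follows in the same way from Theorems 4.1(ii) and 4.5(ii). ∎
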